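# Observability of POMDP Models Built from Maximum Likelihood Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to obtain a finite partially observable Markov decision process (POMDP) from continuous sensor data is to fit a Gaussian to each hidden state, replace every reading by the state of maximum likelihood (ML), and use the resulting confusion matrix as the observation function. Distinct Gaussians are linearly independent, so the sensor distinguishes any two beliefs. We ask whether the confusion matrix still does. The answer is no, even when all states share one covariance. Five states in the plane can give a singular matrix, and with $L$ states the rank can be below $L^{0.862}$. The largest separation at which $L$ states in $n$ dimensions can give a singular matrix has order $\sqrt{\min\{n,\log L\}}$, and it equals $(1+o(1))\sqrt{8\log L}$ when $n\gg\log L$. This is $\sqrt2$ times the separation above which a reweighted rule identifies every state with vanishing error. Thus ML decisions can turn an almost perfect sensor into an exactly unobservable model. In contrast, two individual states never merge, and we determine exactly how close their observation distributions can be.

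## I. INTRODUCTION

A robot that works with a person must act on intentions that it cannot see. It receives continuous signals, such as hand positions, while most POMDP planners require a finite observation set. The signals therefore have to be discretized.

Zheng, Wu and Lin [1] give a natural recipe for this step. They learn one Gaussian emission for each human state and label every reading with the state of largest likelihood. The probabilities of these decisions form the observation function. They then bound the reward lost by estimating the transition probabilities. Their benchmark is the best policy that sees the labels, so any loss caused by the labeling is outside the bound.

In this paper, we ask whether the labeling preserves observability, that is, whether different beliefs still produce different observation distributions. There are reasons to expect that it does. The Gaussian densities are linearly independent, there are as many labels as states, and the ML rule minimizes the average error. With a common covariance, every label also occurs, and it is more probable under its own state than under any other.

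We make three contributions. First, we find the smallest possible distance between two rows of the confusion matrix. Second, we show that the matrix can be singular with only five states. Third, and mainly, we determine how far apart the Gaussians must be to exclude singularity. In high dimension, the elementary union bound turns out to be asymptotically sharp. As a consequence, there are tasks of horizon $H$ in which every policy based on ML labels earns $H/2$, while the same sensor with the same number of labels permits $H-\epsilon$.

Section II reviews related work, and Section III collects definitions and standard facts. Section IV states the problem, Section V gives the results and proofs, and Section VI concludes.

## II. Related Work

Observability is a central assumption in POMDP theory. The constant used below goes back to [2]. When it is bounded away from zero, planning takes quasi-polynomial time [3]. An observation matrix of full rank permits learning with a number of samples polynomial in its conditioning [4], and such a dependence is necessary [5]. These works take the observation function as given. Applied work often produces it with a decoder [1], [6].

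Invertibility of a confusion matrix is also the main assumption of black-box label shift estimation [7]. For calibrated *soft* predictions, Garg et al. [8] show that it is equivalent to linear independence of the class-conditional laws of the predictions. For *hard* ML decisions, the classical sufficient conditions are diagonal dominance and, on the line, total positivity [9]. We know of no earlier singular example with a common covariance, and of no earlier result on the separation needed to exclude one.

Several of our tools are borrowed. The expansion for nearby means in Section V-B resembles the flat limit of kernel interpolation [10]. Forcing a singular matrix through a sign change is the device of Mairhuber [11]. Theorem 4 serves as a benchmark and is assembled from classical ideas: least favorable priors [12], monotonicity of the decoding probability in the distances between signals [13], and the detection boundary for a single spike [14]. The new results are Theorem 1, Theorem 2(b,c), the lower bounds in Theorem 3, and their corollaries.

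## III. Preliminaries

Logarithms are natural. We write $\phi$ for the standard normal density in any dimension, $\Phi$ for the one-dimensional distribution function, and $Z$ for a standard normal vector.

**Definition 1.** A POMDP has finitely many hidden states and actions, a transition function, a reward function, an initial distribution, and an observation function $E$. The row $E_i$ is the law of the observation in state $i$. A policy chooses actions from past observations and actions. Its value is the expected sum of $H$ rewards.

**Definition 2.** The observability of $E$ is
$$\gamma(E)=\inf_{b\ne b'}\frac{\|bE-b'E\|_1}{\|b-b'\|_1},$$
where $b,b'$ are beliefs, that is, probability row vectors on the states.

For a square stochastic matrix, the entries of a left null vector sum to zero. Hence $\gamma(E)=0$ exactly when $\det E=0$. The triangle inequality also gives
$$\min_i E_{ii}\ge 1-\eta\quad\Longrightarrow\quad \gamma(E)\ge 1-2\eta. \tag{1}$$

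We use five standard facts.

- **Slepian [15].** Let $X,X'$ be centered Gaussian vectors with $\mathbb EX_i^2=\mathbb EX_i'^2$ and $\mathbb EX_iX_j\le\mathbb EX_i'X_j'$. Then $\Pr(X_i\le s_i\ \forall i)\le\Pr(X'_i\le s_i\ \forall i)$ for all $s_i$.
- **Anderson [16].** If $K=-K$ is convex, then $\Pr(Z+v\in K)\le\Pr(Z\in K)$ for all $v$.
- **Prékopa [17].** Marginals of log-concave functions are log-concave.
- **Minkowski [18].** At the centroid of a planar convex body $K$, a linear function $f$ is at least $\frac13\max_Kf+\frac23\min_Kf$.
- **von Bahr–Esseen [19].** For independent centered $X_i$ and $1\le p\le2$, we have $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$.

## IV. Problem Formulation

With unequal covariances, observability can fail for a trivial reason. Among $\mathcal N(0,1)$, $\mathcal N(0,1/4)$ and $\mathcal N(\pm1,1)$, the first never has the largest likelihood, so its column is zero. We therefore study the favorable case of a common covariance. After a linear change of coordinates it is the identity, and Euclidean distance is Mahalanobis distance.

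A *constellation* is a list of distinct means $\mu_1,\dots,\mu_L\in\mathbb R^n$. Its *separation* is $\Delta=\min_{i\ne j}|\mu_i-\mu_j|$. The ML rule maximizes the score $\langle\mu_j,x\rangle-|\mu_j|^2/2$, so its regions $\Theta_j$ are the Voronoi cells of the means. The observation function of [1] is
$$E_{ij}=\int_{\Theta_j}\phi(x-\mu_i)\,dx .$$
Adding unused coordinates does not change $E$. Since state $j$ has the largest density on $\Theta_j$,
$$E_{jj}>E_{ij}>0\qquad(i\ne j). \tag{2}$$

**Example 1.** Take a resting posture $\mu_1=0$ and gestures $\mu_k=\Delta e_k$ for $2\le k\le L$. Row 1 and the average of the other rows both spread their mass evenly over the labels $2,\dots,L$. Hence $\gamma(E)\le E_{11}=\Phi(\Delta/2)^{L-1}$. This tends to zero if $L\to\infty$ and $\Delta^2\le(8-\epsilon)\log L$. Many competitors can therefore mask a state. The example does not tell us whether information can be lost completely.

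**Problem 1.** Among constellations with at most $L$ means in $\mathbb R^n$, determine:

1. the infimum $\tau(n,L,\delta)$ of the total variation distance $\frac12\|E_1-E_2\|_1$, given $|\mu_1-\mu_2|=\delta$;
2. the supremum $\Delta^*(n,L)$ of the separations for which $E$ is singular, with $\Delta^*=0$ if there are none.

## V. Main Results

### A. Distance between two rows

We first show that the other states do the most harm when they lie on the hyperplane bisecting $\mu_1$ and $\mu_2$. Define
$$g_\delta(s)=\Phi(s+\delta/2)-\Phi(s-\delta/2),$$
which is even and decreasing in $|s|$. For $v_3,\dots,v_L\in\mathbb R^{n-1}$, put
$$\Psi(y)=\max_k\big(2\langle v_k,y\rangle-|v_k|^2\big)=|y|^2-\min_k|y-v_k|^2,\qquad F(y)=\Big(\frac\delta4+\frac{\Psi(y)}\delta\Big)_+ .$$

**Theorem 1.** For $L\ge3$ and $Y$ standard normal in $\mathbb R^{n-1}$,
$$\tau(n,L,\delta)=\inf_{v_3,\dots,v_L}\mathbb E\,g_\delta(F(Y)).$$

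*Proof.* Choose coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ with $\mu_1=(-\delta/2,0)$, $\mu_2=(\delta/2,0)$ and $\mu_k=(h_k,v_k)$. Call a label *high* if its mean has a positive first coordinate, and *low* otherwise. For fixed $y$, the best high score minus the best low score increases strictly from $-\infty$ to $\infty$ in $s$. So the decision is high above some threshold $f(y)$ and low below it. Comparing the probabilities of a high decision gives
$$\tfrac12\|E_1-E_2\|_1\ge\mathbb E\,g_\delta(f(Y)).$$

Suppose $s>F(y)$. Then label 2 beats label 1, and its score $\delta s/2-\delta^2/8$ exceeds $\Psi(y)/2$. A low label $k\ge3$ has score
$$h_ks-h_k^2/2+\langle v_k,y\rangle-|v_k|^2/2\le\Psi(y)/2 .$$
Thus the decision is high. In the same way, it is low when $s<-F(y)$. Hence $|f|\le F$, which gives the lower bound.

If $h_k=0$ for all $k\ge3$, the regions of these labels are symmetric in $s$ and have the same probability under states 1 and 2. The remaining regions are $\{s>F(y)\}$ and $\{s<-F(y)\}$, so equality holds. ∎

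**Corollary 1.**

(a) If the number of states is unrestricted, then
$$\inf_L\tau(n,L,\delta)=\mathbb E\,g_\delta\big(\delta/4+|Y|^2/\delta\big)>0 .$$

(b) For fixed $n$ and $L\ge3$, let $\ell=\min\{n,L-2\}$. Then $\tau(n,L,\delta)$ has order $\delta^{(\ell+1)/2}$ as $\delta\to0$.

(c) For fixed $\delta$ and $L\to\infty$,
$$\inf_n\tau(n,L,\delta)=\exp\big(-(2+o(1))(\log L)^2/\delta^2\big).$$

*Proof.* (a) We have $\Psi(y)\le|y|^2$, with convergence as the $v_k$ become dense.

(b) Let $\delta\le1$. On $\{\Psi\le\delta\}$ we have $g_\delta(F)\ge c\delta$, so for the lower bound it suffices to show that this set has probability at least $c\delta^{(\ell-1)/2}$. It contains the ball of radius $\sqrt\delta$, which settles the case $\ell=n$.

Otherwise, take an $\ell$-dimensional subspace containing the $\ell$ vectors $v_k$. The function $\Psi$ depends only on the projection to this subspace. Choose a unit vector in it that is orthogonal to $\ell-1$ of the $v_k$ and has nonpositive inner product with the last. Then $\Psi$ does not increase in that direction. So $\Psi\le\delta$ on a half-cylinder of radius $\sqrt\delta$, which has the required probability.

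For the upper bound, use $g_\delta(s)\le C\delta e^{-|s|}$. This settles $\ell=1$. For $\ell\ge2$, let the $v_k$ be the vertices of a centered regular simplex of radius $\sqrt\delta$ in $\mathbb R^{\ell-1}$. Then $F(y)\ge c|y'|/\sqrt\delta-1$, where $y'$ is the projection to $\mathbb R^{\ell-1}$. Integration gives the claim.

(c) We have $2\langle v,y\rangle-|v|^2\le\langle v/|v|,y\rangle_+^2$. By the union bound, $\Psi(Y)\le2\log L$ with probability at least $1/2$. Hence
$$\tau\ge\tfrac12g_\delta(\delta/4+2\log L/\delta).$$
Conversely, let the $v_k$ be orthogonal with squared length $t^2=2(1-\epsilon)\log L$. Then $\Psi(Y)\ge t^2$ outside an event of probability $\Phi(t)^{L-2}\le\exp(-L^{\epsilon/2})$, for large $L$. So $\tau\le g_\delta(t^2/\delta)+\exp(-L^{\epsilon/2})$. Finally, $\log g_\delta(s)\sim-s^2/2$ as $s\to\infty$. ∎

**Example 2.** The experiment in [1] has nine coordinates and six states. In a common-covariance model of this size, two nearby emissions are at total variation distance of order $\delta$. Their label distributions can be as close as order $\delta^{5/2}$, and no closer.

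### B. Small singular models

Two states cannot merge, but two mixtures of states can. We find them through the sign of the determinant.

**Lemma 1.** If $\det E<0$, then multiplying all means by some factor greater than one makes $E$ singular.

*Proof.* The matrix is continuous in the factor and tends to the identity as the factor grows. ∎

**Theorem 2.**

(a) If $n=1$ or $L\le3$, then $E$ is invertible.

(b) There is a constellation of five means in $\mathbb R^2$ for which $E$ is singular.

(c) For $L=5^m$, there is a constellation in $\mathbb R^{2m}$ with $\operatorname{rank}E\le4^m<L^{0.862}$.

*Proof.* (a) For $n=1$, order the means increasingly. Then $\det E$ is the integral of $\det[\phi(x_j-\mu_i)]$ over $\Theta_1\times\dots\times\Theta_L$. This integrand is positive whenever both sequences increase [9].

For $L\le3$, a nonzero left null vector has exactly one positive or exactly one negative entry. One row would then be a convex combination of the others, contrary to (2).

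(b) Let $z_i=(i,1/i)$ for $i\le4$ and $z_5=(5,1/5+\theta)$. For small $|\theta|$ these are the vertices of a strictly convex pentagon. Put $\mu_i=tz_i$. As $t\to0$, the indicator of $\Theta_j$ converges almost everywhere to that of the normal cone $C_j$ of the pentagon at $z_j$. These five cones are sectors with nonempty interior.

Define
$$h(x)=(1,\ x_1,\ x_2,\ x_1^2-x_2^2,\ 2x_1x_2)^\top,\qquad D_t=\operatorname{diag}(1,t,t,t^2/4,t^2/4).$$
Taylor expansion gives
$$\frac{\phi(x-tz)}{\phi(x)}=h(z)^\top D_t\,h(x)+\frac{t^2}4|z|^2(|x|^2-2)+O(t^3e^{C|x|}).$$
The function $(|x|^2-2)\phi(x)$ integrates to zero on every sector. Let $P$ have rows $h(z_i)^\top$, and let $Q_t$ have columns $\int_{\Theta_j}h\phi$. Then
$$E=PD_tQ_t+o(t^2),\qquad Q_t\to Q=\Big[\int_{C_j}h\phi\Big]_{j\le 5} .$$
If $P$ is invertible, it follows that $D_t^{-1}P^{-1}E\to Q$.

The matrix $Q$ is invertible. Indeed, a nonzero left null vector would give, after radial integration, a nonzero trigonometric polynomial of degree at most two whose integral vanishes on five disjoint arcs. It would have five zeros, which is impossible. By continuity, $\det Q$ has one sign for all small $|\theta|$.

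Subtracting twice the first column of $P$ from the last gives
$$\det P=10\,\theta\,\det\big[1,\ i,\ i^{-1},\ i^2-i^{-2}\big]_{i\le4}.$$
The last determinant is nonzero. A relation among its columns would give a polynomial $a_3x^4+a_1x^3+a_0x^2+a_2x-a_3$ vanishing at $1,2,3,4$. It must equal $a_3\prod_{i\le4}(x-i)$, so $24a_3=-a_3$ and the polynomial is zero.

We can therefore choose the sign of $\theta$ so that $\det P\det Q<0$. Then $\det E<0$ for small $t$, and Lemma 1 applies.

(c) Take the $m$-fold Cartesian product of the constellation in (b). The ML rule acts separately on each factor, so the observation function is $E^{\otimes m}$. ∎

A negative determinant persists under small perturbations. Hence every pentagon in some open set has a noise level at which its observation function is singular.

### C. The separation threshold

Theorem 2 starts from heavily overlapping emissions. Our main result shows that singularity persists up to the point at which diagonal dominance excludes it.

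**Theorem 3.** There is an absolute constant $c>0$ such that, for all $n\ge2$ and $L\ge5$,
$$c\min\{n,\log L\}\le\Delta^*(n,L)^2\le8\min\{n,\log L\}.$$
If $L\to\infty$ and $n/\log L\to\infty$, then
$$\Delta^*(n,L)^2=(8+o(1))\log L .$$

The construction has three *inner* states and many *outer* states. The outer states are decoded reliably, and they mask the inner ones. On the rare occasions when an inner label is returned, the reading is close to a three-way tie. The determinant is then governed by the orientation of three centroids, which we arrange to be opposite to that of the three means.

**Lemma 2.** For each $\epsilon\in(0,1/100)$ there are $C_\epsilon$ and $t_\epsilon$ with the following property. For every $t\ge t_\epsilon$, some constellation satisfies
$$\Delta\ge t,\qquad n\le C_\epsilon t^2,\qquad \log L\le(1+11\epsilon)t^2/8,\qquad\det E<0 .$$

*Proof.* The constants $c$, $C$ and those in $O(\cdot)$ depend only on $\epsilon$. We use an integer $k$ that is large in terms of $\epsilon$, and then take $t$ large in terms of $\epsilon$ and $k$.

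*Step 1: three centroids with reversed orientation.* Put $r=\sqrt{1-\epsilon/4}$. Since $r<1<\sqrt2\,r$, we can choose $0<\alpha<\beta$ with
$$\alpha^2+\beta^2=r^2,\qquad 0<1-\alpha-\beta<(1-r)/5 .$$
Let $p_0=(r,0)$ and $p_\pm=(\alpha,\pm\beta)$. For $j\in\{0,+,-\}$, define
$$C_j=\{x\in\mathbb R^2:\langle p_j,x\rangle\ge\langle p_i,x\rangle\ \forall i\},\qquad N_j(x)=\|x\|_\infty-\langle p_j,x\rangle .$$
Since $\|p_j\|_1<1$, we have $|x|\le CN_j(x)$. So $K_j=C_j\cap\{N_j\le1\}$ is a convex body. Let $c_j$ be its centroid. By symmetry, $c_0=(\xi_0,0)$ and $c_\pm=(\xi,\pm\zeta)$. Here $\zeta>0$, because $C_+\subset\{x_2\ge0\}$.

On $K_0$ we have $x_1\le1/(1-r)$, and on $K_+$ we have $x_1\ge-1/(1-r)$. Since $\alpha+\beta>r$, the body $K_+$ contains $(1,1)/(1-\alpha-\beta)$. Minkowski's bound gives
$$\xi\ge\frac1{3(1-\alpha-\beta)}-\frac2{3(1-r)}>\frac1{1-r}\ge\xi_0 .$$
Consequently,
$$\det\big[\langle p_i-p_0,\,c_j-c_0\rangle\big]_{i,j\in\{+,-\}}=4\beta\zeta(\alpha-r)(\xi-\xi_0)<0. \tag{3}$$

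*Step 2: the mask.* Let $M=\lceil e^{(1+10\epsilon)t^2/8}\rceil$ and $m=\lceil t^2/\epsilon^2\rceil$. There are $M$ unit vectors in $\mathbb R^m$ whose pairwise inner products lie in $[-\epsilon,\epsilon]$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $M^2e^{-m\epsilon^2/2}<1$.

Let $U_0$ consist of these vectors and their negatives. Let $U\subset\mathbb R^d$, with $d=km$, be the union of $k$ copies of $U_0$ in orthogonal subspaces. Define
$$G(s)=\Pr\Big(\max_{u\in U}\langle u,Z\rangle\le s\Big)=G_0(s)^k,\qquad z=\frac{(1+\epsilon)t}2,$$
where $G_0$ is the same function for $U_0$.

By Slepian's inequality, $G_0(z)$ is at most the probability that
$$\sqrt{1-\epsilon}\,\max_{1\le i\le M}Z_i+\sqrt\epsilon\,Z_0\le z,$$
where the $Z_i$ are independent standard normals. This event requires $\max_i Z_i\le(1+3\epsilon)t/2$ or $Z_0\le-\sqrt\epsilon\,t/2$. The first alternative has probability at most $\exp(-e^{\epsilon t^2/4})$ for large $t$. Hence $G_0(z)\le2e^{-\epsilon t^2/8}$. The union bound also gives $G_0(t)\ge1/2$.

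By Prékopa's theorem, $\log G_0$ is concave. Its slope on $(0,z]$ is at least its average slope on $[z,t]$, which is at least $\epsilon t/6$. Therefore
$$s\mapsto G(z-2s)\,e^{k\epsilon ts/3}\quad\text{is nonincreasing on }[0,\infty). \tag{4}$$

Let $\rho\ge0$ have density proportional to $sG(z-2s)$, and put $\sigma=t\,\mathbb E\rho$. By (4), $t\rho$ is stochastically dominated by a gamma variable of shape 2 and rate $k\epsilon/3$. For large $k$, this gives
$$\sigma=O(k^{-1}),\qquad\mathbb Ee^{Ct\rho}\le2,\qquad\mathbb E\big[(t\rho)^2e^{Ct\rho}\big]=O(k^{-2}). \tag{5}$$

We also need a lower bound on $\sigma$. A change of variables gives $G(\theta z)\ge\theta^dG(z)$ for $0\le\theta\le1$. So $G(z)/2\le G(z-2s)\le G(z)$ for $0\le s\le s_0=z/(4d)$. It follows that $\Pr(\rho\le s_0/2)\le1/2$, and hence
$$\sigma\ge ts_0/4\ge c/k. \tag{6}$$

*Step 3: the constellation.* Use coordinates $(x,y)\in\mathbb R^2\times\mathbb R^d$. The three inner means are $(2tp_j,0)$. The outer means are
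$$(2tq,\,tu),\qquad q\in\{\pm e_1,\pm e_2\},\quad u\in U .$$
Thus $L=3+8kM$ and $n=2+km$, which satisfy the stated bounds for large $t$.

Two inner means are at distance at least $2t\beta>t$. An inner and an outer mean are at distance at least $t$. Two outer means are at distance at least $t\sqrt{2-2\epsilon}$. Hence $\Delta\ge t$, and the error probability of each outer state is at most
$$3e^{-t^2/8}+Le^{-(1-\epsilon)t^2/4}=o(1). \tag{7}$$

The score of the outer state $(q,u)$ minus that of the inner state $j$ is
$$t\big(\langle u,y\rangle+2\langle q-p_j,x\rangle-z\big). \tag{8}$$
Maximizing over $q$ and $u$ shows that the inner regions are
$$\Theta_j=\Big\{(x,y):\ x\in C_j,\ \max_{u\in U}\langle u,y\rangle\le z-2N_j(x)\Big\}.$$

*Step 4: the inner columns.* Let $X_j$ have density proportional to $G(z-2N_j(x))$ on $C_j$. All the $p_i$ have the same length. Integrating over $y$ therefore gives, for inner $i$ and $j$,
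$$E_{ij}=\kappa_j\,\mathbb E\exp\big(2t\langle p_i,X_j\rangle-|X_j|^2/2\big),$$
where $\kappa_j>0$ does not depend on $i$.

Since $N_j$ is positively homogeneous, $N_j(X_j)$ has the law of $\rho$ and is independent of $X_j/N_j(X_j)$. The latter has the same law as it would for a uniform point of $K_j$, for which $N_j$ has mean $2/3$. Hence $\mathbb EX_j=\frac32(\mathbb E\rho)\,c_j$. Using $|X_j|\le CN_j(X_j)$ and (5), we obtain
$$E_{ij}/\kappa_j=1+3\sigma\langle p_i,c_j\rangle+O(k^{-2}). \tag{9}$$

Now let $a=(q,u)$ be an outer state, and write $s=z-2N_j(x)$. On $\Theta_j$ we have $\langle u,y\rangle\le s$. By (8), the likelihood ratio of $a$ to $j$ there is at most
$$e^{t(\langle u,y\rangle-s)}\le e^{\langle u,y\rangle-s}.$$
The set $B_s=\{y:\max_{u'\in U}\langle u',y\rangle\le s\}$ is convex and symmetric. By Anderson's inequality,
$$\int_{B_s}e^{\langle u,y\rangle}\phi(y)\,dy=e^{1/2}\Pr(Z+u\in B_s)\le e^{1/2}G(s).$$
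Integrating over $x$ and using (5) gives
$$E_{aj}/\kappa_j\le e^{1/2-z}\,\mathbb Ee^{Ct\rho}=O(e^{-t/2}). \tag{10}$$

*Step 5: the determinant.* Partition $E$ into inner ($I$) and outer ($O$) blocks. By (7), $E_{OO}$ is within $1/2$ of the identity in the maximum row sum norm. Thus $\det E_{OO}>0$, and $E_{OO}^{-1}$ has norm at most 2. The sign of $\det E$ is therefore that of
$$\det\big(E_{II}-E_{IO}E_{OO}^{-1}E_{OI}\big).$$

Divide column $j$ of this $3\times3$ matrix by $\kappa_j$. By (10), its entries still have the form (9) once $e^{-t/2}\le k^{-2}$. Subtract row 0 from the other rows, and then column 0 from the other columns. The corner entry is $1+O(k^{-1})$, and the rest of row 0 and column 0 is $O(k^{-1})$. The determinant is therefore
$$9\sigma^2\det\big[\langle p_i-p_0,\,c_j-c_0\rangle\big]+O(k^{-3}).$$
By (3) and (6), this is negative for large $k$. ∎

*Proof of Theorem 3.* By the union bound, every state has error probability at most $\frac12(L-1)e^{-\Delta^2/8}$. The error probability is also at most $\Pr(|Z|\ge\Delta/2)\le4n/\Delta^2$. If $\Delta^2>8\min\{n,\log L\}$, one of these bounds is below $1/2$, and (1) shows that $E$ is invertible.

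For the lower bounds, put
$$t^2=\min\Big\{\frac n{C_\epsilon},\ \frac{8\log L}{1+11\epsilon}\Big\}.$$
If $t\ge t_\epsilon$, Lemmas 1 and 2 give $\Delta^*(n,L)\ge t$. Since $\epsilon$ is arbitrary, the asymptotic formula follows.

For the uniform bound, fix $\epsilon=1/200$. In the remaining case $t<t_\epsilon$, the quantity $\min\{n,\log L\}$ is bounded by an absolute constant. Theorem 2(b) then gives $\Delta^*(n,L)\ge\Delta^*(2,5)>0$. ∎

### D. Weighted decisions and control performance

It remains to show that the decision rule, and not the sensor, causes this failure. For a probability vector $w$, let $E^w$ be the confusion matrix of the rule that maximizes $w_j\phi(x-\mu_j)$. Define
$$\eta(L,\Delta)=1-\mathbb E\,\Phi\big(Z_1+\Delta/\sqrt2\big)^{L-1}.$$
This is the ML error probability for the regular simplex $\{\Delta e_i/\sqrt2\}_{i\le L}$.

**Theorem 4.** Every constellation with $L$ means and separation at least $\Delta$ has weights $w$ such that
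$$\min_jE^w_{jj}\ge1-\eta(L,\Delta).$$
If $L\to\infty$ and $\Delta^2\ge(4+\epsilon)\log L$, then $\eta(L,\Delta)\to0$, and so $\gamma(E^w)\to1$. If instead $\Delta^2\le(4-\epsilon)\log L$, the observability of the regular simplex tends to zero even with continuous readings.

*Proof.* Consider the convex function
$$J(w)=\int\max_iw_i\phi(x-\mu_i)\,dx=\mathbb E\max_iw_ie^{\langle\mu_i,Z\rangle-|\mu_i|^2/2}.$$
We claim that $J(w)\ge1-\eta(L,\Delta)$ for every $w$. By replacing $\mu_i$ with $(\mu_i,\theta e_i)$ and letting $\theta\to0$, it suffices to treat affinely independent means.

The function $J$ is unchanged by isometries and unused coordinates. We may thus place both the means and a regular simplex of edge $\Delta$ on one large sphere centered at the origin. The inner products of the means are then at most those of the simplex. By Slepian's inequality, $J(w)$ is at least its value for the simplex. That value is at least $1-\eta(L,\Delta)$, as we see by integrating over the ML regions of the simplex. This proves the claim.

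Let $w$ minimize $J$. The maximizing index is almost everywhere unique, so the derivative of $J$ at $w$ in the direction $e_j-w$ is $E^w_{jj}-J(w)$. This derivative is nonnegative, which proves the first assertion. The second follows because the maximum of $L-1$ standard normals is at most $\sqrt{2\log L}$ with probability tending to one.

For the last assertion, take the uniform mixture over any $\lfloor L/2\rfloor$ vertices of the simplex. Its density relative to $\phi$ is an average $\bar W$ of independent variables with mean one and $p$-th moment $e^{p(p-1)\Delta^2/4}$. For $p>1$ close to one, the von Bahr–Esseen inequality gives
$$\mathbb E|\bar W-1|^p\le CL^{1-p}e^{p(p-1)\Delta^2/4}\to0 .$$
Two such mixtures with disjoint supports are therefore at total variation distance $o(1)$. ∎

In the worst case, ML decisions thus need twice the squared separation that the sensor needs. Between the two thresholds every constellation can be decoded almost perfectly, yet some have a singular ML matrix. Average accuracy does not reveal the problem, since the average error of the ML rule is at most that of the weighted rule.

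**Corollary 2.** For every $\epsilon>0$ there is a two-action POMDP with common-covariance Gaussian emissions, and there are weights $w$, such that for every horizon $H$:

- every policy based on ML labels has value exactly $H/2$;
- some policy based on the weighted labels has value at least $H-\epsilon$.

*Proof.* By Theorems 3 and 4, there is a constellation with singular $E$ whose weighted rule has error at most $\eta$ in every state, with $\eta$ as small as we like. Normalize the positive and negative parts of a left null vector. This gives beliefs $b^+$ and $b^-$ with disjoint supports and $b^+E=b^-E$.

The human has one of two equally likely intentions, $+$ or $-$. At every step the state is drawn afresh from the corresponding belief. Since the supports are disjoint, this is a Markov chain on the states. The robot earns one whenever its action names the intention.

The sequence of ML labels is independent of the intention, so every policy earns $H/2$. With weighted labels, let the robot name the support that contains more of the labels seen so far. At step $h$ it errs with probability at most $2^h\eta^{h/2}$. The total loss is at most $\sum_{h\ge1}(2\sqrt\eta)^h$, which is below $\epsilon$ for small $\eta$. ∎

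This loss occurs with exact transition and observation probabilities, so more training data cannot remove it. It is consistent with the guarantee in [1], which compares only policies based on ML labels.

## VI. CONCLUSIONS

We studied the observation function produced by ML decisions between Gaussians with a common covariance. It always distinguishes two states, by a margin that we determined exactly. It need not distinguish two beliefs, and in high dimension it can be singular up to separation $(1+o(1))\sqrt{8\log L}$. Reweighting the likelihoods restores almost perfect observability once the squared separation exceeds $(4+\epsilon)\log L$. The weights minimize a convex function whose gradient is the diagonal of the confusion matrix, which the Monte Carlo procedure of [1] can estimate.

Two cases are not settled here. We do not know whether four states can give a singular matrix, and when $n=O(\log L)$ we determine $\Delta^*$ only up to a constant factor.
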